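# Minimax Learning Rates for Stochastic Optimization under the Polyak-Łojasiewicz Condition: Two Smoothness Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Polyak-Łojasiewicz (PL) condition is the usual substitute for strong convexity in nonconvex learning. We determine the learning rate that it permits when it is imposed on the population risk and the dimension is unrestricted. For losses with $\alpha$-Hölder gradients and gradient noise $\sigma^2$ at the minimizers, the minimax excess risk from $n$ examples is of order
$$\sigma^2/n+n^{-\min\{2\alpha,1\}/(1-\alpha)}.$$
This holds for every $\alpha\in[0,1)$, with a logarithmic gap only at $\alpha=1/2$. Hence the rate $1/n$ is attainable if and only if $\alpha\ge1/3$. The low-noise rate $1/n^2$ is attainable for $\alpha>1/2$ and impossible for $\alpha<1/2$. Losses that are merely Lipschitz are not learnable at all. The lower bound applies to every learner, whatever its computational power. The upper bound holds with high probability for a one-pass method that evaluates at most two gradients per example.

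**Keywords:** Minimax learning rate, Polyak-Łojasiewicz condition, Hölder smoothness, nonconvex learning, lower bound

## 1. Introduction

### 1.1 Background

Consider the stochastic optimization problem
$$\min_{w\in\mathbb R^d}F(w)=\mathbb E_{z\sim\rho}[f(w;z)],\tag{1}$$
where the loss $f$ is known and the distribution $\rho$ is not. A learner receives $n$ independent examples $S=(z_1,\dots,z_n)$ and returns a point $\hat w$. Its excess risk is $F(\hat w)-F^*$, where $F^*=\inf F$. We write $F_S$ for the empirical risk.

Li and Liu (2021) asked how far the assumptions behind the fast rates $1/n$ and $1/n^2$ can be weakened. For nonconvex losses they give answers from two viewpoints.

- **Stability.** Suppose that the *empirical* risks satisfy the PL condition and the losses have $\alpha$-Hölder gradients for some $\alpha>0$. Under some further assumptions, they state a dimension-free rate $\tilde O(1/n)$ for stochastic gradient descent (SGD) after $n^{2/\alpha}$ iterations (their Theorem 19).
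- **Uniform convergence.** Suppose that the *population* risk satisfies the PL condition, $\alpha=1$, and $n$ is at least of order $d$. They state a rate $O(F^*/n+1/n^2)$ for empirical risk minimization (ERM) (their Theorem 26).

Each answer has a price. The first assumes that the empirical landscapes are benign. The second assumes curvature only of the objective (1), but needs full smoothness and more examples than parameters. This leaves a basic question open: *what dimension-free learning rate follows from the PL condition on the population risk, and how much smoothness do the rates $1/n$ and $1/n^2$ require?*

### 1.2 Main Contributions

We answer this question with matching bounds. Let $P$ be the Hölder constant, let $\mu$ be the PL constant, and put $\ell=(P/\mu)^{1/(1-\alpha)}$. At fixed confidence, for $\alpha\in(0,1)\setminus\{1/2\}$ and large $n$, the minimax excess risk is of order
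$$\frac{\sigma^2}{\mu n}+\mu\ell^2\,n^{-\min\{2\alpha,1\}/(1-\alpha)}.\tag{2}$$
Corollary 9 gives the precise statement, including $\alpha=0$. In the two usual noise regimes, the minimax rates are as follows.

| Hölder exponent | $\sigma^2\asymp1$ | $\sigma^2\asymp1/n$ |
|---|---|---|
| $\alpha=0$ | not learnable | not learnable |
| $0<\alpha<1/3$ | $n^{-2\alpha/(1-\alpha)}$ | $n^{-2\alpha/(1-\alpha)}$ |
| $1/3\le\alpha<1/2$ | $n^{-1}$ | $n^{-2\alpha/(1-\alpha)}$ |
| $\alpha=1/2$ | $n^{-1}$ | $n^{-2}$, up to logarithms |
| $1/2<\alpha<1$ | $n^{-1}$ | $n^{-2}$ |

Our main contribution is the lower bound. The learner sees each sampled loss function in full and may reuse it without limit, so arguments that count gradient queries do not apply.

We hide a string of $4^n$ bits, of which each example reveals a random half. The string defines a sequence of directions, each the tensor square of the previous one. A known nonconvex regularizer leads from each direction to the next, and a convex data term corrects errors along the way. The resulting population risk satisfies the PL condition globally. Reaching its minimum, however, requires bits that no training example has revealed. To obtain the sharp Hölder exponent, we arrange the directions as a binary counter on many length scales.

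Our second contribution is a one-pass method that attains (2) with high probability. It uses at most $2n$ gradient evaluations and needs only a second moment of the noise at the minimizers. Thus, for $\alpha\ne1/2$, unlimited computation and data reuse improve the worst-case rate by at most a constant factor.

**Organization of the paper.** Section 2 discusses earlier work and Section 3 states the assumptions. Sections 4 and 5 present the upper and lower bounds, which are proved in Sections 6 and 7. Section 8 concludes. Appendix A states the standard inequalities that we use.

## 2. Related Work

### 2.1 Stability and Uniform Convergence

Charles and Papailiopoulos (2018) and Lei and Ying (2021) studied stability under curvature of the empirical risk. Klochkov and Zhivotovskiy (2021) obtained high probability rates $O(\log n/n)$ from stability, and Zhu et al. (2024) obtained dimension-free rates $\tilde O(1/n^2)$ from stability of gradients.

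The strongest results of this type that we know are those of Nguyen-Cung and Nguyen (2026). They prove a dimension-free $O(1/n)$ bound for Lipschitz losses under empirical quadratic growth, and a low-noise $O(1/n^2)$ bound for smooth losses under empirical PL conditions. Their bounds under the population PL condition take gradient stability of the algorithm as a hypothesis.

Uniform convergence of gradients needs only population curvature (Zhang et al., 2017; Xu and Zeevi, 2020; Li and Liu, 2021). Its fast rates for general losses require $\alpha=1$ and a sample size that grows with $d$. For *convex* Lipschitz losses, population quadratic growth gives a dimension-free rate $\tilde O(1/n)$ (Liu et al., 2018). The thresholds in this paper are therefore caused by nonconvexity.

### 2.2 Gradient Methods and Lower Bounds

Under Hölder smoothness and the PL condition, the best rate that we know for $T$ stochastic gradient steps is $O(T^{-\alpha})$. It was given in expectation by Lei et al. (2019) and with high probability by Li and Liu (2021, Lemma 43). For $\alpha=1$, restarted variance reduction was analyzed by Fatkhullin et al. (2022).

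Our method is assembled from known parts: normalized steps with gradient differences (Fang et al., 2018), nested or tree-structured reference points (Zhou et al., 2018; Asi et al., 2021), and a multilevel allocation of samples (Giles, 2008).

Lower bounds for nonconvex optimization usually count oracle queries to a chain-like function (Carmon et al., 2020; Arjevani et al., 2023). This includes the bounds for smooth PL objectives of Yue et al. (2023), Masiha et al. (2026), and Ou and Wang (2026). We borrow the idea of a chain, but use a different mechanism to hide it.

Two other ingredients come from counterexamples for ERM in convex learning. Random erasures of exponentially many coordinates appear in Shalev-Shwartz et al. (2009). Independent perturbations near the points of a packing, which we use for Theorem 8, appear in Feldman (2016).

## 3. Assumptions

Norms are Euclidean. The letters $c,C$ denote positive constants that depend only on $\alpha$ and may change from line to line. Each $f(\cdot;z)$ is continuously differentiable, $F^*$ is finite, and $\nabla F=\mathbb E\nabla f$. Fix $\alpha\in[0,1)$, $P,\mu,R>0$ and $\sigma\ge0$, and recall that $\ell=(P/\mu)^{1/(1-\alpha)}$.

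**Assumption 1 (Hölder Smoothness)** *For every $z$ and all $w,w'$ with $0<\|w-w'\|\le R$,*
$$\|\nabla f(w;z)-\nabla f(w';z)\|\le P\|w-w'\|^\alpha.$$

**Assumption 2 (Population PL Condition)** *For every $w\in\mathbb R^d$,*
$$\|\nabla F(w)\|^2\ge2\mu\,(F(w)-F^*).$$
*Moreover, $F(0)-F^*\le\mu R^2/4$.*

**Remark 1** The set $W^*$ of minimizers is nonempty by Lemma 11. The restriction to distances at most $R$ in Assumption 1 is necessary. Indeed, with $r=\operatorname{dist}(w,W^*)$, the two assumptions and Lemma 11 give
$$\mu r\le\|\nabla F(w)\|\le PR^\alpha\lceil r/R\rceil.$$
If $r$ is bounded over $w$, then $F$ is bounded. It then has almost-maximizers with arbitrarily small gradient, and the PL condition makes it constant. Otherwise, letting $r\to\infty$ gives $R\le\ell$. We therefore assume $R\le\ell$ throughout.

**Assumption 3 (Noise at the Minimizers)** *For every $w^*\in W^*$, $\ \mathbb E\|\nabla f(w^*;z)\|^2\le\sigma^2$.*

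**Remark 2** For smooth nonnegative losses, the condition $F^*=O(1/n)$ used by Zhang et al. (2017) and Li and Liu (2021) implies $\sigma^2=O(1/n)$. We call the latter the low-noise regime.

**Definition 3 (Minimax Excess Risk)** A learner is any possibly randomized map $A$ from samples of size $n$ to $\mathbb R^d$. It may depend on $f$ and on all the parameters. Define
$$\mathcal E_n(\delta)=\sup_{d,f}\ \inf_A\ \sup_\rho\ \inf\big\{\varepsilon:\ \mathbb P\big(F(A(S))-F^*>\varepsilon\big)\le\delta\big\},$$
where $f$ and $\rho$ range over the losses and distributions satisfying Assumptions 1–3.

## 4. Upper Bounds

Let $\alpha\in(0,1)$. The method starts at $0$ and runs in stages with radii $R,R/2,R/4,\dots$. Each stage starts from the output of the previous one.

A stage has a starting point $x_0$, a radius $\Lambda\le R$ and a failure probability $\delta'\le1/2$. Put
$$\kappa=\frac{P\Lambda^\alpha}{\mu\Lambda}=(\ell/\Lambda)^{1-\alpha}\ge1,\qquad L=\log(2/\delta').$$
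Let $T=2^J$ be the smallest power of two with $T\ge(64\kappa)^{1/\alpha}$. For $1\le i\le J$, set
$$q_i=\frac{2^{i(1-2\alpha)/3}}{Z},\qquad m_i=\Big\lceil2^{18}\kappa^24^{-i\alpha}\big(q_i^{-2}+i^22^{-i}L\big)\Big\rceil,\tag{3}$$
where $Z$ is chosen so that $\sum_iq_i=1$. The stage takes the steps
$$x_{t+1}=x_t-\frac{\Lambda}{T}\,\frac{v_t}{\|v_t\|},\qquad0\le t<T,$$
with no move when $v_t=0$, and returns $x_T$.

The first estimate $v_0$ is a median-of-means estimate of $\nabla F(x_0)$ from $\lceil CL(\kappa^2+\sigma^2/(\mu\Lambda)^2)\rceil$ fresh examples. Every $t\in\{1,\dots,T-1\}$ is an odd multiple of $T2^{-i}$ for exactly one level $i=i(t)\in\{1,\dots,J\}$. Put $t^-=t-T2^{-i}$, draw a fresh batch $S_t$ of $m_i$ examples, and set
$$v_t=v_{t^-}+\frac1{m_i}\sum_{z\in S_t}\big(\nabla f(x_t;z)-\nabla f(x_{t^-};z)\big).\tag{4}$$
The number of stages and their failure probabilities are specified in Section 6.3. Write $\iota(t)=\log^3(et)$ if $\alpha=1/2$, and $\iota(t)=1$ otherwise.

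**Theorem 4** *Let $\alpha\in(0,1)$ and $\delta\in(0,1/2]$, and suppose Assumptions 1–3 hold. The method uses at most $n$ examples and $2n$ gradient evaluations. With probability at least $1-\delta$, its output satisfies*
$$F(\hat w)-F^*\le C\left[\frac{\sigma^2\log(1/\delta)}{\mu n}+\mu\ell^2\Big(\frac{\log(1/\delta)}n\Big)^{\frac1{1-\alpha}}+\mu\ell^2\Big(\frac{\iota(n)}n\Big)^{\frac{2\alpha}{1-\alpha}}\right].\tag{5}$$

**Remark 5** At constant noise, the exponent in Theorem 4 is $\min\{1,2\alpha/(1-\alpha)\}$. This exceeds the exponent $\alpha$ of Lei et al. (2019) and Li and Liu (2021) for every $\alpha\in(0,1)$. At $\alpha=1/3$, for example, the rate improves from $n^{-1/3}$ to $n^{-1}$. Taking $\rho$ to be an empirical distribution gives the same improvement for the optimization error of a PL empirical risk.

## 5. Lower Bounds

In this section we assume $R\le c_0\ell$, where $c_0>0$ is a sufficiently small constant depending only on $\alpha$. By Remark 1, this strengthens a necessary condition by a constant factor.

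### 5.1 Nonconvex Population Risks

**Theorem 6** *Let $\alpha\in[0,1)$ and $n\ge1$. There are a dimension $d$, a nonnegative loss $f$ satisfying Assumption 1, and a finite family of distributions with the following properties.*

*(a) Every distribution in the family satisfies Assumption 2 with $F^*=0$, and Assumption 3 with $\sigma=0$.*

*(b) For every learner there is a distribution in the family under which, with probability at least $1/2$,*
$$F(\hat w)-F^*\ge c\,\mu\min\big\{R^2,\ \ell^2n^{-2\alpha/(1-\alpha)}\big\}.$$

**Remark 7** Theorem 6 separates the empirical and population forms of the PL condition. At $\alpha=0$ its losses are $2P$-Lipschitz on the ball of radius $R$, which contains a minimizer. Nevertheless, no sample size brings the worst-case excess risk below $c\mu R^2$. Under empirical curvature, Lipschitz losses admit the dimension-free rate $1/n$ (Nguyen-Cung and Nguyen, 2026).

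The theorem covers ERM with any regularizer and SGD with any number of passes. Its losses are the sum of a fixed nonconvex function and a convex function that depends on the example. The dimension is very large: $\log\log d$ is of order $n$.

### 5.2 Quadratic Population Risks

The remaining terms of (2) are necessary even when $F$ is quadratic.

**Theorem 8** *For $\alpha\in[0,1)$, $n\ge1$ and $\delta\in(0,1/8]$,*
$$\mathcal E_n(\delta)\ge c\min\Big\{\mu R^2,\ \frac{\sigma^2\log(1/\delta)}{\mu n}+\mu\ell^2n^{-1/(1-\alpha)}\Big\}.$$

The learner that returns $0$ has excess risk at most $\mu R^2/4$. Combining this with Theorems 4, 6 and 8 gives the minimax rate.

**Corollary 9** *Fix $\delta\in(0,1/8]$ and $\alpha\in[0,1)\setminus\{1/2\}$. For all $n\ge1$ and $\sigma\ge0$,*
$$\mathcal E_n(\delta)\asymp\min\Big\{\mu R^2,\ \frac{\sigma^2}{\mu n}+\mu\ell^2n^{-\min\{2\alpha,1\}/(1-\alpha)}\Big\},$$
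*with constants depending only on $\alpha$ and $\delta$. At $\alpha=1/2$ the same bounds hold, except that the last term of the upper bound has an extra factor $\log^6(en)$.*

**Remark 10** For $0<\alpha<1/2$, the dependence on the confidence is also sharp whenever $\log(1/\delta)\le n^{1-2\alpha}$. In that range the middle term of (5) is at most the last one.

## 6. Proofs of Upper Bounds

### 6.1 Basic Lemma

It is well known that the PL condition implies quadratic growth (Karimi et al., 2016). We include a proof that needs only a continuous gradient.

**Lemma 11** *Under Assumption 2, $W^*\neq\emptyset$ and $\frac\mu2\operatorname{dist}(w,W^*)^2\le F(w)-F^*$ for all $w$.*

**Proof** Fix $0<a<\sqrt{\mu/2}$. The continuous coercive function $y\mapsto\sqrt{F(y)-F^*}+a\|y-w\|$ has a minimizer $y$. If $F(y)>F^*$, then minimality bounds the gradient of $\sqrt{F-F^*}$ at $y$ by $a$, which contradicts the PL condition. Hence $y\in W^*$ and $a\|y-w\|\le\sqrt{F(w)-F^*}$. Let $a\uparrow\sqrt{\mu/2}$. ∎

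### 6.2 Optimization Error

**Lemma 12** *If $F(x_0)-F^*\le\mu\Lambda^2/4$, then with probability at least $1-\delta'$ the stage returns a point with $F(x_T)-F^*\le\mu\Lambda^2/16$. The number of examples it uses is at most*
$$C\Big[\kappa^{1/\alpha}\iota(\kappa)+L\Big(\kappa^2+\frac{\sigma^2}{\mu^2\Lambda^2}\Big)\Big].\tag{6}$$

**Proof** Let $e_t=v_t-\nabla F(x_t)$. We first bound the average of $\|e_t\|$.

By Lemma 11, $x_0$ is within distance $\Lambda$ of $W^*$. Assumptions 1 and 3 then give $\mathbb E\|\nabla f(x_0;z)\|^2\le2\sigma^2+2(\kappa\mu\Lambda)^2$. By Lemma 17(a), $\|e_0\|\le\mu\Lambda/256$ with probability at least $1-\delta'/2$.

For $t\ge1$, equation (4) gives $e_t=e_{t^-}+\xi_t$, where $\xi_t$ is the centered batch average. The map $t\mapsto t^-$ deletes the last nonzero binary digit of $t$. Therefore $\xi_t$ occurs in $e_s$ exactly when $t\le s<t+T2^{-i(t)}$, and
$$\frac1T\sum_{t<T}\|e_t\|\le\|e_0\|+\sum_{t=1}^{T-1}2^{-i(t)}\|\xi_t\|.\tag{7}$$

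At level $i$ we have $\|x_t-x_{t^-}\|\le\Lambda2^{-i}$, so every gradient difference in (4) has norm at most $d_i=\kappa\mu\Lambda2^{-i\alpha}$. Given the past, $\|\xi_t\|$ has mean at most $d_i/\sqrt{m_i}$. By Lemma 17(b), its deviation from that mean is conditionally sub-Gaussian with variance proxy $d_i^2/m_i$.

There are $2^{i-1}$ times of level $i$. Multiplying the conditional moment generating functions and applying Chernoff's bound shows that, with probability at least $1-\delta'/2$, the last sum in (7) is at most
$$\frac12\sum_i\frac{d_i}{\sqrt{m_i}}+\Big(L\sum_i\frac{2^{-i}d_i^2}{m_i}\Big)^{1/2}\le\frac{\mu\Lambda}{512}\Big[\frac12\sum_iq_i+\Big(\sum_ii^{-2}\Big)^{1/2}\Big]\le\frac{\mu\Lambda}{256}.$$
We work on the intersection of the two events, where the left side of (7) is at most $\mu\Lambda/128$.

Let $h=\Lambda/T$. Since $\langle\nabla F(x_t),v_t/\|v_t\|\rangle\ge\|\nabla F(x_t)\|-2\|e_t\|$, Hölder smoothness gives
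$$F(x_{t+1})\le F(x_t)-h\|\nabla F(x_t)\|+2h\|e_t\|+Ph^{1+\alpha}.\tag{8}$$
This also holds when $v_t=0$. The choice of $T$ gives $Ph^\alpha\le\mu\Lambda/64$. Hence the last two terms of (8), summed over the stage, are at most $\mu\Lambda^2/32$.

If $F(x_t)-F^*\le\mu\Lambda^2/32$ for some $t<T$, summing (8) from that time proves the claim. Otherwise, the PL condition gives $\|\nabla F(x_t)\|\ge\mu\Lambda/4$ for all $t<T$. Summing (8) over the whole stage then gives $F(x_T)-F^*\le\mu\Lambda^2/32$.

Finally, by (3), the batches in (4) contain
$$\sum_i2^{i-1}m_i\le T+C\kappa^2\Big(Z^3+L\sum_ii^24^{-i\alpha}\Big)$$
examples. The last series converges. The quantity $Z^3$ is at most $CT^{1-2\alpha}$ for $\alpha<1/2$, equals $J^3$ for $\alpha=1/2$, and is at most $C$ for $\alpha>1/2$. Since $T\le C\kappa^{1/\alpha}$, adding the examples used for $v_0$ gives (6). ∎

### 6.3 Proof of Theorem 4

**Proof** Let $\varepsilon$ be the bracket in (5), and let $\Lambda_*^2=C'\varepsilon/\mu$ for a large constant $C'$. If $R<2\Lambda_*$, return $0$, whose excess risk is at most $\mu\Lambda_*^2$.

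Otherwise, put $\Lambda_k=R2^{-k}$ and let $K\ge1$ be the largest integer with $\Lambda_K\ge\Lambda_*$. Run stages $k=0,\dots,K-1$ with radius $\Lambda_k$ and failure probability $\delta_k=2^{k-K}\delta$. By Lemma 12 and a union bound, with probability at least $1-\delta$ the final excess risk is at most $\mu\Lambda_K^2/4\le C'\varepsilon$.

It remains to count examples. Write $\kappa_k=(\ell/\Lambda_k)^{1-\alpha}$. Both $\kappa_k$ and $\Lambda_k^{-2}$ increase geometrically, while $\log(2/\delta_k)\le3(K-k)\log(1/\delta)$. The sum of (6) over all stages is therefore at most
$$C\Big[\kappa_K^{1/\alpha}\iota(\kappa_K)+\Big(\kappa_K^2+\frac{\sigma^2}{\mu^2\Lambda_K^2}\Big)\log\frac1\delta\Big].$$
The inequality $\Lambda_K\ge\Lambda_*$ gives
$$\kappa_K^{1/\alpha}\le(C')^{-\frac{1-\alpha}{2\alpha}}\frac n{\iota(n)},\qquad\kappa_K^2\log\frac1\delta\le(C')^{\alpha-1}n,\qquad\frac{\sigma^2\log(1/\delta)}{\mu^2\Lambda_K^2}\le\frac n{C'}.$$
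In particular $\kappa_K\le n$, and the total is at most $n$ when $C'$ is large enough. ∎

## 7. Proofs of Lower Bounds

In Sections 7.1–7.4 we assume that $n$ exceeds a constant depending on $\alpha$. Smaller $n$ follow by decreasing $c$, because a learner can discard examples.

### 7.1 Basic Lemmas

Let $M=4^n$. For $\theta\in\{\pm1\}^M$, let $\rho_\theta$ be the distribution on $\{-1,+1,*\}^M$ under which each $z_l$ independently equals $\theta_l$ or $*$, each with probability $1/2$.

Choose unit vectors $a_+,a_-\in\mathbb R^2$ with nonnegative entries and $\langle a_+,a_-\rangle=1-1/M$. Let $a_\circ$ be their unit bisector. Define
$$H_1=(\mathbb R^2)^{\otimes M},\quad H_{i+1}=H_i\otimes H_i,\qquad u_1=\bigotimes_{l=1}^Ma_{\theta_l},\quad u_{i+1}=u_i\otimes u_i.$$
Each $u_i$ is a unit vector with nonnegative entries. The vector $u_\circ=a_\circ^{\otimes M}$ does not depend on $\theta$, and
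$$\langle u_\circ,u_1\rangle=\big(1-\tfrac1{2M}\big)^{M/2}\ge\tfrac12.$$

For an integer $m$ to be chosen, let $\mathbb R^d=H_1\oplus\dots\oplus H_m$, and write $x_i$ for the $i$-th block of $x$. Let $U_\theta$ be the span of $u_1,\dots,u_m$, and let $\pi_\theta$ be the orthogonal projection onto it. Let $K_\theta$ be the cone of nonnegative combinations of these vectors. The nearest point $p\in K_\theta$ to $x$ has blocks $p_i=\langle x_i,u_i\rangle_+u_i$. In particular,
$$\|p_i\|\le\|x_i\|,\qquad\langle x-p,v\rangle\le0\quad\text{for all }v\in K_\theta.\tag{9}$$

After reordering tensor factors, $H_i$ has one factor for each $l\le M$, and $u_i=\bigotimes_la_{\theta_l}^{\otimes2^{i-1}}$. The first lemma says that the later directions cannot be guessed from the sample.

**Lemma 13** *Let $\theta$ be uniform and $S\sim\rho_\theta^n$. If $i>2n$ and $y\in H_i$ is a unit vector computed from $S$ and independent randomness, then $\mathbb E\langle y,u_i\rangle^2\le\exp(-2^{n-2})$.*

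**Proof** Let $N$ be the number of positions erased in all $n$ examples. It is binomial with parameters $M$ and $2^{-n}$. Given $S$, these bits of $\theta$ are independent and uniform.

The matrix $\mathbb E[u_iu_i^\top\mid S]$ is therefore a tensor product. A revealed position contributes a factor of operator norm $1$. An erased position contributes the average of two rank-one projections, whose norm is
$$\tfrac12\big(1+(1-1/M)^{2^{i-1}}\big)\le\tfrac34,$$
since $2^{i-1}\ge M$. Hence
$$\mathbb E\langle y,u_i\rangle^2\le\mathbb E(3/4)^N=(1-2^{-n-2})^M\le\exp(-2^{n-2}).\qquad∎$$

In contrast, one fresh example measures the distance from any fixed point to $K_\theta$. Define a block-diagonal orthogonal projection $\Pi_z$ as follows. On $H_i$ it is a tensor product whose $l$-th factor is the identity if $z_l=*$, and the projection onto $a_{z_l}^{\otimes2^{i-1}}$ otherwise. Let $x_-=\min\{x,0\}$ entrywise, and put
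$$D_z(x)=\big(\|(I-\Pi_z)x\|^2+\|x_-\|^2\big)^{1/2}.$$
This is a convex function of $x$, determined by $z$ alone.

**Lemma 14** *Let $z\sim\rho_\theta$ and $r=\operatorname{dist}(x,K_\theta)$. Almost surely, $D_z(x)\le\sqrt2\,r$ and $D_z(x+v)\le D_z(x)$ for all $v\in K_\theta$. Moreover, $\mathbb ED_z(x)^2\ge r^2/6$.*

**Proof** The first two claims hold because every element of $K_\theta$ is nonnegative and is fixed by $\Pi_z$.

On $H_i$, the matrix $\mathbb E\Pi_z$ is a tensor product. Its $l$-th factor has eigenvalue $1$ on $a_{\theta_l}^{\otimes2^{i-1}}$ and eigenvalue $1/2$ on the orthogonal complement. So all eigenvalues of $\mathbb E\Pi_z$ on $U_\theta^\perp$ are at most $1/2$. With $y=\pi_\theta x$, this gives
$$\mathbb ED_z(x)^2\ge\tfrac12\|x-y\|^2+\|x_-\|^2.$$
The $u_i$ are nonnegative and have disjoint supports, so $r^2=\|x-y\|^2+\|y_-\|^2$. Also $\|y_-\|\le\|x_-\|+\|x-y\|$. Hence $r^2\le3\|x-y\|^2+2\|x_-\|^2\le6\,\mathbb ED_z(x)^2$. ∎

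### 7.2 The Potential

We now construct one function that can be climbed along every cone $K_\theta$, and whose high values require the later directions.

**Lemma 15** *There are an integer $m$ with $2n<m\le8n+3$, numbers $T\ge1$ and $\bar b>0$, and a smooth function $G:\mathbb R^d\to\mathbb R$, all independent of $\theta$, with the following properties. We have $T\le Cn$ if $\alpha>0$, and $T=4^{n+1}$ if $\alpha=0$. For a constant $C_0\ge1$ depending only on $\alpha$:*

*(a) $|T-G|\le C_0T$ and $\|\nabla G\|\le C_0T^{\alpha/(1+\alpha)}$. If $\|x-x'\|=h$, then $\|\nabla G(x)-\nabla G(x')\|\le C_0\min\{h,h^\alpha\}$. If $\|x_m\|\ge\bar b$, then $G(x)\ge T$.*

*Moreover, for every $\theta$ and every $p\in K_\theta$:*

*(b) $\pi_\theta\nabla G(p)\in K_\theta$ and $\|(I-\pi_\theta)\nabla G(p)\|\le1$.*

*(c) If $\|p_m\|<\bar b$, then $\|\pi_\theta\nabla G(p)\|\ge1/C_0$.*

*(d) If $\|p_i\|\le1$ for all $i>2n$, then $G(p)\le3T/4$.*

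**Proof** Each block will receive a length scale $b_i\ge1$. Put
$$s_i=\frac{\|x_i\|}{b_i},\qquad y_i=\frac{x_i/b_i}{\sqrt{1+s_i^2}},\qquad\zeta_1=\langle u_\circ,y_1\rangle,\qquad\zeta_i=\langle y_{i-1}\otimes y_{i-1},y_i\rangle\quad(i\ge2).$$
For $k=0,1,2$, the $k$-th derivative of $y_i$ has norm at most $Cb_i^{-k}$, whatever the dimension.

Let $\tau(s)=s/\sqrt{1+s^2}$. On $K_\theta$ we have
$$\|y_i\|=\tau(s_i),\qquad\zeta_i=\beta_i\,\tau(s_i),$$
where $\beta_1=\langle u_\circ,u_1\rangle$ and $\beta_i=\tau(s_{i-1})^2$ for $i\ge2$. These quantities lie in $[0,1]$ and are nondecreasing in every $s_k$. Also,
$$\beta_i\ge1/2\quad\text{if }i=1\text{ or }s_{i-1}\ge1.\tag{10}$$

In both cases below, $G$ is a smooth function of the quantities $\|x_i\|^2$, $\langle x_{i-1}\otimes x_{i-1},x_i\rangle$ and $\langle u_\circ,x_1\rangle$. Its partial derivative in the last quantity lies in $[0,1]$. At a point of $K_\theta$, the gradients of all the other quantities lie in $U_\theta$, because $u_i=u_{i-1}\otimes u_{i-1}$. This gives the second part of (b). For the first part, it suffices to check that $G$ is nondecreasing in every $s_i$ on $K_\theta$.

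**Case $\alpha=0$.** Take $m=2n+3$, $b_i=2^i$ for $0\le i\le m$, $\bar b=b_m$ and $T=b_m/2$. Define
$$G=\sqrt Q,\qquad Q=2+2\sum_{i=1}^mb_i^2\|y_i\|^2+\sum_{i=1}^mb_{i-1}^2\zeta_i.$$
Monotonicity on $K_\theta$ is immediate. Since $|\zeta_1|\le1$ and $|\zeta_i|\le\|y_{i-1}\|^2$,
$$Q_0\le Q\le3Q_0,\qquad\text{where }Q_0=1+\sum_{i=1}^mb_i^2\|y_i\|^2.\tag{11}$$
Thus $1\le G\le4T$, and $G\ge T$ when $s_m\ge1$.

Every summand of $Q$ has bounded Hessian, and every block occurs in at most three summands. Hence $\|\nabla^2Q\|\le C$. As $Q\ge0$, this implies $\|\nabla Q\|^2\le CQ$. So $G$ has bounded gradient and Hessian, which proves (a).

For (c), let $k<m$ be the last index with $s_k\ge1$, or $k=0$ if there is none. For $i>k$ we have $\tau'(s_i)\ge1/3$, and
$$\langle\nabla Q(p),u_i\rangle\ge\tau'(s_i)\big(4b_i\tau(s_i)+b_{i-1}\beta_i/2\big).$$
This is at least $b_i\tau(s_i)$. For $i=k+1$ it is also at least $b_k/12$, by (10). Now (11) gives
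$$Q(p)\le4b_k^2+3\sum_{i>k}b_i^2\tau(s_i)^2\le C\|\pi_\theta\nabla Q(p)\|^2,$$
which is (c).

Under the hypothesis of (d), (11) gives $Q(p)\le4b_{2n}^2+9=T^2/4+9\le(3T/4)^2$.

**Case $\alpha>0$.** Let $J$ be the smallest integer with $2^J>2n+1$, and let $m=2^{J+1}-1$. Identify $1,\dots,m$ with the nodes of a complete binary tree of height $J$, listed in post-order: left subtree, right subtree, root. Leaves have height $0$. Put
$$B_j=2^{j/(1+\alpha)},\qquad A_0=0,\qquad A_{j+1}=2(A_j+2B_j).$$
Since $\sum_j2^{-j}B_j<\infty$, we have $2^{j+1}\le A_j\le C2^j$ for $j\ge1$. A node $i$ of height $j$ receives the scale $b_i=B_j$. The predecessor of an internal node is its right child, so $b_{i-1}\ge b_i/2$ for all $i\ge2$.

Fix a smooth nondecreasing function $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and lies strictly between these values on $(0,1)$. Put
$$\phi_i=\Gamma(s_i-1),\qquad\bar\phi_i=\Gamma(s_i-2),\qquad e_i=\|y_i\|^2+\zeta_i.$$
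For a leaf, let $G_i=e_i$. For a node $i$ of height $j\ge1$ with left child $i'$ and right child $i''$, let
$$G_i=B_je_i+\phi_iA_j+(1-\phi_i)\big(G_{i'}+\bar\phi_{i'}G_{i''}\big).\tag{12}$$
As in a binary counter, a node takes over the value accumulated below it and then activates its right sibling. Set
$$G=G_m,\qquad T=A_J-B_J,\qquad\bar b=3B_J.$$
For large $n$ we have $A_J\ge11B_J$, and $2^J\le T\le Cn$.

*Proof of (a).* Define weights by $W_m=1$, $W_{i'}=W_i(1-\phi_i)$ and $W_{i''}=W_{i'}\bar\phi_{i'}$. Expanding (12) gives
$$G=\sum_{j=0}^JG^{(j)},\qquad G^{(j)}=\sum_{i\text{ of height }j}W_i\,(B_je_i+A_j\phi_i).$$

At every point, at most two nodes of each height have nonzero weight. Indeed, the children of $i'$ have nonzero weight only if $s_{i'}<2$, whereas $W_{i''}\ne0$ only if $s_{i'}>2$. By induction from the root, the nodes of nonzero weight at any height below the root share a parent. Also, where a weight vanishes, so do all its derivatives.

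For a node of height $j$, the weight is a product of factors with values in $[0,1]$, with at most two factors at each scale $B_k$, $k\ge j$. A factor at scale $B_k$ has gradient at most $C/B_k$ and Hessian at most $C/B_k^2$. Summing geometric series gives $\|\nabla W_i\|\le C/B_j$ and $\|\nabla^2W_i\|\le C/B_j^2$.

The functions $e_i$ and $\phi_i$ are bounded and satisfy the same derivative bounds. Since $A_j+B_j\le CB_j^{1+\alpha}$, we obtain
$$|G^{(j)}|\le CB_j^{1+\alpha},\qquad\|\nabla G^{(j)}\|\le CB_j^\alpha,\qquad\|\nabla^2G^{(j)}\|\le CB_j^{\alpha-1}.$$
Summing over $j$ gives the bounds on $G$ and $\nabla G$. For points at distance $h$, it gives
$$\|\nabla G(x)-\nabla G(x')\|\le C\sum_j\min\{B_j^\alpha,\ hB_j^{\alpha-1}\}\le C\min\{h,h^\alpha\}.$$
Finally, if $s_m\ge3$, then $G=A_J+B_Je_m\ge T$.

*Proof of (b).* On $K_\theta$ we have $e_i\in[0,2]$. Regard $e_i\in[0,2]$ and $\phi_i,\bar\phi_i\in[0,1]$ as free variables. Induction on (12) gives $0\le G_i\le A_j+2B_j$, so the last parenthesis in (12) lies in $[0,A_j]$.

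Hence $G$ is nondecreasing in each of these variables, and $\partial G/\partial e_i=b_iW_i$. Each variable is nondecreasing in every $s_k$. Keeping only the contribution of $e_i$ in the chain rule, we get
$$\langle\nabla G(p),u_i\rangle\ge W_i\,\tau'(s_i)\big(2\tau(s_i)+\beta_i\big)\ge0.\tag{13}$$

*Proof of (c).* We walk down the tree, keeping a node $i$ with three properties: $W_i=1$, $s_i<3$, and the first leaf $k$ of its subtree has $\beta_k\ge1/2$. The root has these properties.

Stop if $s_i\ge1$, if $i$ is a leaf, or if $s_{i'},s_{i''}\ge3$. Otherwise $\phi_i=0$, and we move as follows.

- If $s_{i'}<3$, move to $i'$. The first leaf is unchanged.
- If $s_{i'}\ge3$, then $s_{i''}<3$, and we move to $i''$. Here $\bar\phi_{i'}=1$. The new first leaf is $i'+1$, so (10) applies to it.

Both moves preserve the three properties. At the stopping node, either $s_i\ge1$ or $\beta_i\ge1/2$. For the third stopping rule this follows from $i-1=i''$. Since $\tau'(s_i)\ge10^{-3/2}$, (13) gives $\langle\nabla G(p),u_i\rangle\ge1/64$.

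*Proof of (d).* The root $m$ and its left child $m'=2^J-1$ both have index greater than $2n$. Hence $\phi_m=\bar\phi_{m'}=0$, and
$$G(p)\le2B_J+G_{m'}\le2B_J+A_J/2\le3T/4.\qquad∎$$

### 7.3 The Loss Function

Let $\omega(t)=\min\{t,t^\alpha\}+t/T$. This function is increasing and concave, with $\omega(0)=0$. Put $\lambda=96C_0^3$ and $\psi(t)=\lambda\int_0^t\omega(s)\,ds$, and define
$$f(x;z)=\frac{(T-G(x))_+^2}{2T}+\psi\big(D_z(x)\big).\tag{14}$$
This loss is nonnegative and does not depend on $\theta$. Let $F_\theta$ be its risk under $\rho_\theta$.

**Lemma 16** *The loss (14) has the following properties, with constants $C_1,c_1>0$ depending only on $\alpha$.*

*(a) For every $z$ and all points at distance $h>0$, $\ \|\nabla f(x;z)-\nabla f(x';z)\|\le C(h^\alpha+h/T)$.*

*(b) $F_\theta(0)\le CT$, and $F_\theta(x)\le\frac12C_1T\|\nabla F_\theta(x)\|^2$ for every $x$.*

*(c) If $|\langle x_i,u_i\rangle|\le\|x_i\|/(2T)$ for all $i>2n$, then $F_\theta(x)\ge c_1T$.*

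**Proof** Write $\chi=(1-G(x)/T)_+$, so that $0\le\chi\le C_0$.

(a) The first term of (14) has gradient $-\chi\nabla G$. Put $g=T^{\alpha/(1+\alpha)}$. By Lemma 15(a), this gradient changes over distance $h$ by at most
$$Ch^\alpha+Cg\min\{1,gh/T\}\le Ch^\alpha+Cg\,(gh/T)^\alpha\le Ch^\alpha.$$

For the second term, let $N(x)=((I-\Pi_z)x,\ x_-)\in\mathbb R^{2d}$. This map is $\sqrt2$-Lipschitz and $\|N(x)\|=D_z(x)$. The gradient of $\psi(D_z)$ is $\lambda$ times the sum of the two halves of $\omega(\|N\|)N/\|N\|$, and is zero when $N=0$.

If $0<\|N'\|\le\|N\|$ and $\|N-N'\|=t$, then concavity of $\omega$ gives
$$\Big\|\omega(\|N\|)\frac N{\|N\|}-\omega(\|N'\|)\frac{N'}{\|N'\|}\Big\|\le\omega(t)+2\omega(\|N'\|)\min\Big\{1,\frac t{\|N'\|}\Big\}\le3\omega(t).$$
The case $N'=0$ is immediate. This proves (a).

(b) We have $F_\theta(0)\le C_0^2T/2$. Fix $x$, let $p$ be its nearest point in $K_\theta$, and put $r=\|x-p\|$.

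Let $\Psi=\mathbb E\,\psi(D_z)$. This function is convex and vanishes on $K_\theta$. We claim that
$$\frac{\lambda}{24}\,r\,\omega(r)\le\Psi(x)\le2\lambda\,r\,\omega(r).\tag{15}$$
The upper bound follows from $D_z\le\sqrt2r$. For the lower bound, assume $r>0$ and note that $\psi(t)/t^2$ is nonincreasing. Lemma 14 then gives
$$\Psi(x)\ge\frac{\psi(\sqrt2r)}{2r^2}\,\mathbb ED_z(x)^2\ge\frac{\psi(r)}{12}\ge\frac{\lambda\,r\,\omega(r)}{24}.$$

We test $\nabla F_\theta(x)=-\chi\nabla G(x)+\nabla\Psi(x)$ in two directions.

The first direction is $x-p$. Convexity gives $\langle\nabla\Psi(x),x-p\rangle\ge\Psi(x)$. By (9) and Lemma 15(b),
$$\langle\nabla G(p),x-p\rangle\le r.\tag{16}$$
Also $\|\nabla G(x)-\nabla G(p)\|\le C_0\omega(r)$. Dividing by $r$ and using (15), we obtain
$$\|\nabla F_\theta(x)\|\ge\big(4C_0^3-C_0^2\big)\omega(r)-\chi.\tag{17}$$
This inequality is trivial when $r=0$.

For the second direction, suppose $\chi>0$. Then $G(x)<T$, so $\|p_m\|\le\|x_m\|<\bar b$. By Lemma 15(b) and (c), the unit vector $v$ in the direction of $\pi_\theta\nabla G(p)$ belongs to $K_\theta$ and satisfies $\langle\nabla G(p),v\rangle\ge1/C_0$. By Lemma 14, $\langle\nabla\Psi(x),v\rangle\le0$. Testing against $-v$ gives
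$$\|\nabla F_\theta(x)\|\ge\chi/C_0-C_0^2\,\omega(r).\tag{18}$$
This inequality is trivial when $\chi=0$.

Adding $2C_0$ times (18) to (17) yields
$$3C_0\|\nabla F_\theta(x)\|\ge\chi+\omega(r).$$
On the other hand, $r\le T\omega(r)$, so (15) gives
$$F_\theta(x)\le\tfrac12T\chi^2+2\lambda T\omega(r)^2\le2\lambda T\big(\chi+\omega(r)\big)^2.$$
This proves (b) with $C_1=36\lambda C_0^2$.

(c) Let $c_1=(16C_0)^{-2}$, and suppose that $F_\theta(x)<c_1T$. By (15), $r\omega(r)\le c_1T$. Since $\omega(r)\ge r/T$, this gives $r\le\sqrt{c_1}\,T$. For $i>2n$,
$$\|p_i\|\le\frac{\|x_i\|}{2T}\le\frac{\|p_i\|+r}{2T}\le\frac{\|p_i\|+1}2,$$
and hence $\|p_i\|\le1$. Lemma 15(a), Lemma 15(d) and (16) now give
$$G(x)\le G(p)+r+C_0\,r\,\omega(r)\le7T/8.$$
Therefore $F_\theta(x)\ge T/128>c_1T$, a contradiction. ∎

### 7.4 Proof of Theorem 6

**Proof** A continuously differentiable function that is bounded below has points of arbitrarily small gradient. Lemma 16(b) therefore shows that $\inf F_\theta=0$ and that $F_\theta$ satisfies the PL condition with constant $1/(C_1T)$.

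At a minimizer, every loss in the support of $\rho_\theta$ vanishes. The losses are nonnegative, so their gradients vanish there too. Thus $\sigma=0$.

Let $\theta$ be uniform and let $\hat x$ be the output of any learner. Apply Lemma 13 to the direction of each block $\hat x_i$ with $i>2n$. By Markov's inequality and a union bound, the hypothesis of Lemma 16(c) fails with probability at most
$$4mT^2\exp(-2^{n-2}).$$
This is at most $1/2$ for large $n$, since $m\le8n+3$ and $T\le C4^n$. Hence, for some $\theta$, we have $F_\theta(\hat x)\ge c_1T$ with probability at least $1/2$.

It remains to rescale. For a small constant $c_2$, let
$$\Lambda=c_2\min\big\{R,\ \ell n^{-\alpha/(1-\alpha)}\big\},\qquad\tilde f(w;z)=\frac{C_1\mu\Lambda^2}T\,f\Big(\frac{Tw}\Lambda;z\Big).$$
The new risk satisfies the PL condition with constant $\mu$. Its value at $0$ is at most $C\mu\Lambda^2\le\mu R^2/4$.

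In both cases of Lemma 15 we have $T^\alpha\le Cn^\alpha$. By Lemma 16(a), over a distance $h\le R\le c_0\ell$ the gradient of $\tilde f$ changes by at most
$$C\mu\big(\Lambda^{1-\alpha}T^\alpha h^\alpha+h\big)\le C\big(c_2^{1-\alpha}+c_0^{1-\alpha}\big)\mu\ell^{1-\alpha}h^\alpha\le Ph^\alpha,$$
provided $c_0$ and $c_2$ are small enough. So Assumptions 1–3 hold. The lower bound on the excess risk becomes $c_1C_1\mu\Lambda^2$, as required. ∎

### 7.5 Proof of Theorem 8

**Proof** It suffices to prove the bound separately for each of the two terms.

*The noise term.* We may assume $\sigma>0$. Let $d=1$, $f(w;z)=\frac\mu2(w-z)^2$ and $z\sim\mathcal N(\pm\Lambda,\sigma^2/\mu^2)$, where
$$\Lambda^2=\min\Big\{\frac{R^2}4,\ \frac{\sigma^2\log(1/\delta)}{8\mu^2n}\Big\}.$$
Assumptions 1–3 hold because $R\le\ell$. The two sample distributions have Kullback-Leibler divergence at most $\frac14\log(1/\delta)$. By Lemma 17(e), under one of them the output fails to have the correct sign with probability at least $\delta^{1/4}/4>\delta$. On that event the excess risk is at least $\mu\Lambda^2/2$.

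*The Hölder term.* Let $d=128n$ and $\gamma=1/(8\sqrt n)$. By Lemma 17(c), there is a set $V\subset\{\pm d^{-1/2}\}^d$ with $\log|V|\ge d/8$ and pairwise distances at least $1$.

For $u\in V$, an example is a pair $z=(g,\eta)$. The vector $g\in\{\pm d^{-1/2}\}^d$ has independent coordinates and mean $\gamma u$. The signs $(\eta_v)_{v\in V}$ are independent of each other and of $g$. They are uniform, except that $\eta_u=1$. With $\Gamma$ as in Section 7.2, define
$$f(x;z)=1+\frac\gamma2\Big\|x-\frac g\gamma\Big\|^2+\sum_{v\in V}\eta_v\big(1-\Gamma(4\|x-v\|-1)\big)\langle g-\gamma v,\ x-v\rangle.$$

At most one summand is nonzero at any point. The sum is bounded by $1$ in absolute value and has bounded gradient and Hessian. Hence $f\ge0$, and its gradient changes by at most $Ch^\alpha+\gamma h$ over distance $h$.

Every summand has mean zero: for $v\ne u$ because $\mathbb E\eta_v=0$, and for $v=u$ because $\mathbb Eg=\gamma u$. Thus
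$$F(x)-F^*=\frac\gamma2\|x-u\|^2,\qquad\nabla f(u;z)=(\gamma u-g)+(g-\gamma u)=0.$$

The divergence from the law of one example to the uniform law on all pairs $(g,\eta)$ is at most $d\gamma^2+\log2$. By Lemma 17(d), every estimator of a uniform $u\in V$ errs with probability at least
$$1-\frac{nd\gamma^2+(n+1)\log2}{d/8}\ge\frac34.$$
So, for some $u$, the output satisfies $\|\hat x-u\|\ge1/2$ with probability at least $3/4$.

Finally, take $\tilde f(w;z)=(\mu\Lambda^2/\gamma)f(w/\Lambda;z)$ with $\Lambda=c_2\min\{R,\ell n^{-1/(2-2\alpha)}\}$. Its excess risk is $\frac\mu2\|w-\Lambda u\|^2$. Over a distance $h\le R$, its gradient changes by at most $C\mu\sqrt n\,\Lambda^{1-\alpha}h^\alpha+\mu h$. For small $c_0$ and $c_2$, Assumptions 1–3 therefore hold with $\sigma=0$. The excess risk is at least $\mu\Lambda^2/8$ with probability at least $3/4$. ∎

## 8. Conclusions

We have determined the dimension-free minimax excess risk for Hölder smooth losses whose population risk satisfies the PL condition. The rate $1/n$ requires Hölder exponent $1/3$, and the low-noise rate $1/n^2$ requires exponent $1/2$. Below these thresholds no learner attains the corresponding rate, even when the optimal risk is zero.

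Three questions remain open. First, our bounds differ by a logarithmic factor at $\alpha=1/2$ in the low-noise regime. Second, our method needs to know the problem parameters. Third, the construction in Theorem 6 uses a dimension doubly exponential in $n$, and we do not know the minimax rate when the dimension is polynomial in $n$.

## Appendix A: Standard Inequalities

**Lemma 17**

*(a) (Minsker, 2015) Let $X$ be a random vector in a Hilbert space with $\mathbb E\|X-\mathbb EX\|^2\le s^2$. For $a>0$ and $L\ge1$, the geometric median of means, computed from at least $CL(1+s^2/a^2)$ independent copies, is within distance $a$ of $\mathbb EX$ with probability at least $1-e^{-L}$. Here $C$ is universal.*

*(b) (Boucheron et al., 2013) If $Y$ is a function of $k$ independent variables and changes by at most $a$ when one of them changes, then $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2ka^2/8}$ for all real $t$.*

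*(c) (Massart, 2007) There is a subset of $\{\pm1\}^d$ with at least $e^{d/8}$ elements and pairwise Hamming distances at least $d/4$.*

*(d) (Fano's inequality; Tsybakov, 2009) Let $u$ be uniform on a finite set $V$, and let the observation have law $P_u$. For any probability measure $Q$, every estimator of $u$ errs with probability at least $1-(\max_u\mathrm{KL}(P_u\|Q)+\log2)/\log|V|$.*

*(e) (Tsybakov, 2009) Every test between $P_0$ and $P_1$ errs under one of them with probability at least $\frac14\exp(-\mathrm{KL}(P_0\|P_1))$.*
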